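# Recovering The Propensity Score When One Interaction Is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from biased Positive-Unlabeled (*PU*) data depends on the *propensity score*, the probability that a positive instance receives a label. When the classes overlap, existing identifiability results prescribe the form of this score. The standard qualitative assumption, *invariance of order*, is known to be too weak. In this work, we show that it becomes sufficient once a single term is removed from each class's log density: the interaction of all $d$ features at once. Every interaction among fewer features is allowed, and the dependence of labeling on the class posterior is unknown. We prove identifiability in two scenarios: for every piecewise algebraic log-odds whose pieces depend on all the features, and for generic continuously differentiable log-odds. In the second scenario, recovery is Lipschitz stable. As a result, a likelihood estimator attains the same minimax rate from biased PU data as is possible with every true class revealed. Counterexamples show that neither assumption can be dropped, and that some exceptional models must be excluded.

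## Introduction

In many datasets, only some positive instances are labeled, and the labeled ones tend to be the obvious ones. A patient with typical symptoms is diagnosed more often than a patient with ambiguous symptoms. To estimate the prevalence of the disease, or to train a calibrated classifier, we must know how strong this preference is.

The data reveal only the product of the propensity score and the class posterior. Gerych et al. (2022) give two ways to separate the factors. One requires classes that never overlap. The other requires a region that is certainly positive and a propensity score exactly proportional to the posterior. They also prove that proportionality cannot be weakened to invariance of order, which says only that the labeling probability ranks instances as the posterior does. They leave open the recovery of less rigid labeling mechanisms under class overlap. This matters because the shape of the bias is the very thing one hopes to learn.

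Our key idea is to use the distribution of the features. Under invariance of order, two explanations of the same data differ by an increasing recalibration of the posterior. A recalibration multiplies each class density by a function of the posterior, and the posterior depends on all the features. We show that a wrong calibration therefore creates, outside exceptional cases, an interaction among *all $d$ features simultaneously*. Ruling out that one interaction identifies the propensity score.

Many standard models already rule it out. They include every Markov network with a missing edge, every exponential family with polynomial statistics of degree below $d$, and hence all Gaussians when $d\ge3$. The two classes may have different structures, and the learner need not know either one.

This work makes the following contributions:

- In the *Algebraic Odds Scenario*, we identify the propensity score, posterior and class prior. Competing explanations need not be algebraic or even differentiable, and no certainly positive region is required (Theorem 1).
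- In the *Generic Odds Scenario*, we bound the error in these quantities by a constant times the error in the observed distribution (Theorem 2 and Corollary 1).
- We give an estimator whose rate is minimax optimal even among estimators that see the true classes (Theorem 3).
- We show that both assumptions, and some exceptional set, are needed (Proposition 1).

## Related Work

Bekker, Robberechts, and Davis (2019) show how a known propensity score corrects the classification risk. Ordering assumptions were developed by He et al. (2018) and Kato, Teshima, and Honda (2019). They yield the correct ranking but leave its calibration undetermined.

The work closest to ours is that of Gerych et al. (2022), described above. Other identifiability results for biased labels use parametric forms. These include a model of the annotator (Shajarisales, Spirtes, and Zhang 2020), two logistic regressions (Furmańczyk et al. 2023), and two exponential tilts (Liu et al. 2025).

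Recent nonparametric results use structure in the features, but assume *unbiased* labels. Sang et al. (2026) treat additive log density ratios. Li, Xu, and Sang (2026) allow additivity across unknown blocks, and show that admitting one cross-block interaction introduces non-identifiable models. Hirose, Narahara, and Kanamori (2026) use a specified conditional independence within a class. We recover an unknown bias function and allow all interactions but one. In exchange, we constrain both class densities and exclude exceptional models, so our assumptions and theirs are not nested.

Several of our tools have precedents. Omitting the highest interaction is a classical identifying assumption for capture-recapture tables (Fienberg 1972). Independence identifies mixtures (Hall and Zhou 2003), and additivity identifies unknown links up to location and scale (Horowitz 2001). Reducing a functional equation to a linear differential equation is Abel's method; see Pirio (2002). Our Lemma 2 is in the spirit of work on the Liouvillian nature of abelian relations (Fazoli and Pereira 2026), although our equation contains arbitrary functions of $d-1$ variables. The arguments about exponentials are classical differential algebra (Rosenlicht 1972). Compactness of conditional expectations is used by Breiman and Friedman (1985).

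## Preliminaries

We use the single training set scenario. An instance has features $x$, a hidden class $y\in\{0,1\}$, and a label indicator $\ell\le y$. A *model* is a triple $Q=(f_0,f_1,e)$, where $f_y(x)=p(x,y)$ is the joint density and $e(x)=p(\ell=1\mid x,y=1)\in(0,1]$ is the propensity score. We write

$$p=f_0+f_1,\qquad \eta=f_1/p,\qquad h=e\,\eta,\qquad L=\log(f_1/f_0),\qquad \pi=\int f_1 .$$

These are the feature density, class posterior, label posterior, log-odds and class prior. The observed law $P$ of $(x,\ell)$ carries the same information as the pair $(p,h)$. Tildes denote a competing model.

Let $\sigma(w)=1/(1+\exp(-w))$ and $\operatorname{sp}(w)=\log(1+\exp w)$, so that $\operatorname{sp}'=\sigma$. On the *overlap region* $O=\{0<\eta<1\}$,

$$\eta=\sigma(L),\qquad \log f_0=\log p-\operatorname{sp}(L).\tag{1}$$

In this section and the next, the feature space $\mathcal X\subseteq\mathbb R^d$ is open and connected, with $d\ge2$. The densities $f_y$ are continuous, $p>0$, and $e$ is continuous on $\{\eta>0\}$, where it is defined. Since $h\le\eta$, the function $h$ is continuous too.

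**Assumption 1 (Invariance of Order).** $h=\psi(\eta)$ for some unknown strictly increasing function $\psi$.

**Assumption 2 (No Top Interaction).** For $y=0,1$, we have $\partial_1\partial_2\cdots\partial_d\log f_y=0$, in the sense of distributions, on a dense open subset of $O$.

Assumption 1 holds whenever $e$ is a nondecreasing function of $\eta$. Assumption 2 holds whenever

$$\log f_y(x)=\sum_{i=1}^d u_{y,i}(x_{-i}),$$

where $x_{-i}$ omits feature $i$ and the $u_{y,i}$ are arbitrary continuous functions. It also holds when the log densities are ReLU networks of any architecture, since these are affine away from their kinks.

We first show what cannot be proved.

**Proposition 1.**

*(a) Under Assumption 1 alone, no model with $O\neq\emptyset$ has an identifiable propensity score. Adding Assumption 2 does not help if $L$ ignores a feature.*

*(b) Under Assumption 2 alone, the propensity score can be non-identifiable even when $L=x_1+\dots+x_d$.*

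*(c) For every $d\ge3$, there are two models with the same observed law and different propensity scores that satisfy both assumptions and have $\partial_iL\ne0$ everywhere for all $i$.*

*Proof.* (a) Keep $p$, and set $\tilde\eta=\sqrt\eta$ and $\tilde e=e\sqrt\eta$. This is a variant of the construction of Gerych et al. (2022). It preserves $h$ and Assumption 1. On $O$, the difference $\log\tilde f_y-\log f_y$ is a function of $L$. So Assumption 2 is also preserved if $L$ ignores a feature.

For the other parts, let $\mathcal X=(0,1)^d$ and let $c$ be a normalizing constant.

(b) Put $z=x_2+\dots+x_d$, $f_0=c$, $f_1=c\exp(x_1+z)$ and $e=\eta$. For small $\varepsilon>0$, put

$$\tilde f_0=c(1-\varepsilon\exp z),\qquad \tilde f_1=c(\exp x_1+\varepsilon)\exp z .$$

Both models satisfy Assumption 2, and $\tilde p=p$. Since $\tilde\eta>\eta$, the function $\tilde e=h/\tilde\eta$ is a valid propensity score that differs from $e$.

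(c) Let $z$ be the mean of $x_3,\dots,x_d$. Put

$$f_1=c(1+x_1+z),\qquad f_0=c(2+x_2-z/2),\qquad e=\eta/2,$$

$$\tilde f_1=f_1/2,\qquad \tilde f_0=c(5/2+x_1/2+x_2),\qquad \tilde e=2e .$$

Each density omits a feature, and each propensity score increases with its posterior. Moreover, $\tilde p=p$ and $\tilde h=h$. □

## Algebraic Odds Propensity Identification

We now show that the coincidence in Proposition 1(c) never occurs when the log-odds is algebraic.

A *Nash function* is a real analytic function with a semialgebraic graph. Locally, these are exactly the analytic functions that are algebraic over the polynomials. Nash germs are closed under differentiation, composition and taking implicit functions. Every semialgebraic function is Nash outside a set of lower dimension (Bochnak, Coste, and Roy 1998).

Call $x^0\in O$ an *algebraic point* if $L$ is Nash near $x^0$ and $\partial_iL(x^0)\ne0$ for every $i$.

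**Theorem 1.** *Let $Q$ and $\tilde Q$ satisfy Assumptions 1 and 2 and have the same observed law. Suppose that the values of $\eta$ at algebraic points of $Q$ are dense in $\eta(\mathcal X)$. Then $\tilde Q=Q$. In particular, the propensity score, class posterior and class prior are identified.*

The hypothesis holds if $O$ is nonempty and the algebraic points are dense in it. This covers every polynomial or piecewise polynomial log-odds whose pieces involve all the features. For instance, when $d\ge3$ it covers any two Gaussian classes for which no feature is irrelevant.

To prove the theorem, fix an algebraic point $x^0$ and let $w_0=L(x^0)$. Let $V$ be the space of locally integrable germs $F$ at $w_0$, taken modulo null sets, such that

$$\partial_1\cdots\partial_d\,(F\circ L)=0\quad\text{near }x^0.\tag{2}$$

Let $k$ be the field of fractions of the Nash germs at $w_0$. The next two lemmas are proved in the Appendix.

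**Lemma 1.** *Every $F\in V$ is analytic, and $F^{(d)}$ is a $k$-linear combination of $F,F',\dots,F^{(d-1)}$.*

**Lemma 2.** *Let $F,G\in V$, and let $D$ be the field generated over $k$ by $F$, $G$ and their derivatives. Then $\exp w\notin D$.*

When $L$ is linear, $V$ consists of the polynomials of degree below $d$, and Lemma 2 is evident. In general, its proof shows that $V$ consists of iterated integrals of algebraic functions. Bayes' rule (1), on the other hand, contains an exponential. The following lemma turns this mismatch into uniqueness. Part (b) is the linearized statement, which we need later for stability.

**Lemma 3.**

*(a) If $T$ and $\Phi=\operatorname{sp}\circ T-\operatorname{sp}$ belong to $V$, then $T(w)=w$ or $T(w)=-w$.*

*(b) If $g$ and the product $\sigma g$ belong to $V$, then $g=0$.*

*Proof.* (a) Let $D$ be the field of Lemma 2 for $T$ and $\Phi$. By the definition of $\Phi$,

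$$1+\exp T-\exp\Phi-\exp(\Phi+w)=0 .$$

Each of the four terms has its logarithmic derivative in $D$. Call two such germs equivalent if their ratio lies in $D$. We claim that the terms in each equivalence class sum to zero.

If not, the nonzero class sums give a relation $v_1+\dots+v_r=0$ among nonzero, pairwise inequivalent germs with $v_i'/v_i\in D$. Choose such a relation with $r$ minimal; necessarily $r\ge2$. Differentiating and subtracting $v_1'/v_1$ times the relation gives

$$\sum_{i=2}^r\Big(\frac{v_i'}{v_i}-\frac{v_1'}{v_1}\Big)v_i=0 .$$

No coefficient vanishes, because no $v_i/v_1$ with $i\ge2$ is constant. This is a shorter relation of the same kind, a contradiction.

It follows that no class is a singleton. By Lemma 2, $\exp\Phi$ and $\exp(\Phi+w)$ lie in different classes, so the four terms form two pairs. Either $\Phi=0$ and $T=\Phi+w$, or $\Phi+w=0$ and $T=\Phi$.

(b) If $g\neq0$, the field generated by $g$ and $\sigma g$ contains $\sigma$. It then contains $\sigma/(1-\sigma)=\exp w$, contrary to Lemma 2. □

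*Proof of Theorem 1.* By continuity, $\tilde p=p$ and $\tilde h=h$ everywhere. Assumption 1 gives $\tilde\eta=\tau(\eta)$ for a strictly increasing bijection $\tau:\eta(\mathcal X)\to\tilde\eta(\mathcal X)$. Both ranges are intervals, so $\tau$ is continuous.

The algebraic points form an open set. At each of them, the value of $\eta$ is interior to its range, so $0<\tilde\eta<1$. Hence the equations of Assumption 2 hold for both models on a dense open subset of the algebraic points. Take $x^0$ in this subset, and put $T=\sigma^{-1}\circ\tau\circ\sigma$ near $L(x^0)$. By (1),

$$T\circ L=\log\tilde f_1-\log\tilde f_0,\qquad (\operatorname{sp}\circ T-\operatorname{sp})\circ L=\log f_0-\log\tilde f_0 .$$

Both right-hand sides are annihilated by $\partial_1\cdots\partial_d$ near $x^0$. Since $T$ is increasing, Lemma 3(a) gives $T(w)=w$.

Thus $\tau$ fixes a dense subset of $\eta(\mathcal X)$, and so it is the identity. We conclude that $\tilde\eta=\eta$, $\tilde f_y=f_y$ and $\tilde e=h/\eta=e$. □

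The proof gives two further cases.

- Equation (2) is preserved by smooth invertible changes of the individual coordinates. So $L$ need only be Nash after such a local change. This covers every smooth additive log-odds $\sum_i a_i(x_i)$ in which each $a_i'$ is nonzero on a dense set.
- We may hold some features fixed and apply the theorem on each connected slice, with $d$ counting the remaining features. This handles irrelevant features. It also lets $\psi$ depend on the fixed features, such as a patient's insurance status.

## Generic Odds Propensity Estimation

We now remove algebraicity and obtain finite-sample guarantees. In this section the feature space is $[0,1]^d$, and $\|\cdot\|$ is the Lebesgue $L^2$ norm.

Let $E_i$ average a function over $x_i$, and let $\Delta=\prod_{i=1}^d(1-E_i)$. This is the orthogonal projection onto the top interaction. We have $\Delta u=0$ exactly when $u$ is a sum of square-integrable functions that each omit a feature.

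For $K\ge1$, let $\mathcal M_K$ consist of the measurable models such that:

- $|\log f_y|\le K$ and $\Delta\log f_y=0$ for $y=0,1$;
- $e\ge1/K$;
- $h=\psi(\eta)$, where $\psi(t)-\psi(t')\ge(t-t')/K$ for $0\le t'<t\le1$.

The last condition holds automatically if $e=\varphi(\eta)$ for a nondecreasing $\varphi\ge1/K$, even a discontinuous one.

Call a $C^1$ function *nondegenerate* if, on every axis-parallel segment of the closed cube, its derivative along the segment is nonzero almost everywhere. For observed laws with densities $q$ and $\tilde q$, write $H^2(P,\tilde P)=\int(\sqrt q-\sqrt{\tilde q})^2$ for the squared Hellinger distance.

**Theorem 2.** *Let $L^*$ be a nondegenerate semialgebraic $C^1$ function, and let $K\ge1$. There are an open $C^1$ neighborhood $\mathcal N$ of $L^*$ and a constant $C$ such that, for all $Q,\tilde Q\in\mathcal M_K$ with $L\in\mathcal N$,*

$$\|\tilde e-e\|+\|\tilde\eta-\eta\|+|\tilde\pi-\pi|\le C\,H(P,\tilde P).\tag{3}$$

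The true log-odds $L$ need not be algebraic, and the competitor ranges over all of $\mathcal M_K$. The proof uses the following compactness lemma, proved in the Appendix.

**Lemma 4.** *Let $L^*$ be nondegenerate with range $[a,b]$, and let $L_n\to L^*$ in $C^1$. Suppose that $u_n=g_n(L_n)$ with $g_n$ Borel, that $\|u_n\|\le1$, and that $\|\Delta u_n\|\to0$. Then a subsequence of $u_n$ converges in norm to $g(L^*)$ for some $g\in L^2_{\rm loc}(a,b)$.*

*Proof of Theorem 2.* Write $H=H(P,\tilde P)$, and let $\lesssim$ hide constants depending only on $K$. The observed densities are bounded, and $p,\tilde p$ are bounded below. Hence

$$\|\log\tilde p-\log p\|+\|\tilde h-h\|\lesssim H .$$

The function $\rho(v)=\sup\{t\in[0,1]:\tilde\psi(t)\le v\}$, with $\sup\emptyset=0$, is nondecreasing and $K$-Lipschitz. It satisfies $\rho(\tilde h)=\tilde\eta$. Let $T$ be $\sigma^{-1}\circ\rho\circ\psi\circ\sigma$, truncated to $[-2K,2K]$. Then $T$ is nondecreasing, and since $|\tilde L|\le2K$,

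$$\|\tilde L-T(L)\|\lesssim\|\tilde h-h\|\lesssim H.\tag{4}$$

We have $\Delta L=\Delta\tilde L=0$. By (1), we also have $\Delta(\operatorname{sp}(\tilde L)-\operatorname{sp}(L))=\Delta(\log\tilde p-\log p)$. Together with (4), these give

$$\|\Delta(T(L)-L)\|+\|\Delta(\operatorname{sp}(T(L))-\operatorname{sp}(L))\|\lesssim H.\tag{5}$$

It suffices to bound $\|T(L)-L\|$ by a constant times $H$. Indeed, (4) then bounds $\|\tilde L-L\|$, and (3) follows from $\eta=\sigma(L)$, $e=h/\eta$ and $\pi=\int p\eta$.

Suppose that no neighborhood and constant achieve this bound. Then there are pairs of models with $L_n\to L^*$ in $C^1$ and

$$\varepsilon_n:=\|T_n(L_n)-L_n\|>nH_n .$$

In particular, $\Delta L^*=0$. Define

$$u_n=\frac{T_n(L_n)-L_n}{\varepsilon_n},\qquad v_n=\frac{\operatorname{sp}(T_n(L_n))-\operatorname{sp}(L_n)}{\varepsilon_n}=u_n\int_0^1\sigma(L_n+t\varepsilon_nu_n)\,dt .$$

Here $\|v_n\|\le\|u_n\|=1$, and (5) gives $\Delta u_n\to0$ and $\Delta v_n\to0$. By Lemma 4, we may pass to a subsequence along which $u_n\to g(L^*)$ and $v_n\to g_1(L^*)$, in norm and almost everywhere. We may also assume $\varepsilon_n\to\varepsilon\in[0,4K]$. Thus

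$$\|g(L^*)\|=1,\qquad \Delta g(L^*)=\Delta g_1(L^*)=0 .$$

Fix an algebraic point of $L^*$ in the open cube. The germs of $g$, $g_1$ and the identity belong to the corresponding space $V$, and

$$g_1(w)=g(w)\int_0^1\sigma(w+t\varepsilon g(w))\,dt .$$

If $\varepsilon=0$, then $g_1=\sigma g$, and Lemma 3(b) shows that the germ of $g$ is zero.

If $\varepsilon>0$, put $T^*(w)=w+\varepsilon g(w)$. Both $T^*$ and $\operatorname{sp}\circ T^*-\operatorname{sp}=\varepsilon g_1$ lie in $V$, so $T^*(w)=\pm w$ by Lemma 3(a). Now $T_n(L_n)\to T^*(L^*)$ almost everywhere. Whenever $L^*(x)<L^*(x')$, we eventually have $T_n(L_n(x))\le T_n(L_n(x'))$. This excludes the negative sign, so the germ of $g$ is again zero.

Almost every point of the cube is algebraic, because $L^*$ is semialgebraic and nondegenerate. Hence $g(L^*)=0$ almost everywhere, contradicting $\|g(L^*)\|=1$. □

Stability is therefore typical within every interaction structure short of the unrestricted one. Let $\mathcal S$ be any family of proper subsets of $\{1,\dots,d\}$ that covers all the features. Let $B_{\mathcal S}$ be the space of sums $\sum_{S\in\mathcal S}u_S(x_S)$ of $C^1$ functions, with the $C^1$ norm.

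**Corollary 1.** *For each $K$, the bound (3) holds, with $C$ depending on $L$ and $K$, for an open dense set of log-odds $L\in B_{\mathcal S}$. For a dense $G_\delta$ set of $L\in B_{\mathcal S}$, every model in $\bigcup_K\mathcal M_K$ with log-odds $L$ is identifiable within $\bigcup_K\mathcal M_K$, up to null sets.*

*Proof.* Approximate each $u_S$ in $C^1$ by a polynomial in $x_S$. Then add $\varepsilon\sum_ix_i^r$, where $r$ exceeds the degrees of these polynomials and $\varepsilon$ is small. The result is a nondegenerate polynomial in $B_{\mathcal S}$, so such polynomials are dense. The union of their neighborhoods from Theorem 2 is open and dense.

The space $B_{\mathcal S}$ is complete, being the range of the bounded projection $1-\prod_{S\in\mathcal S}(1-\prod_{i\notin S}E_i)$ on $C^1$. Intersect the open dense sets over integers $K$ and apply Baire's theorem. □

This leads to an estimation procedure. Choose a finite set $\mathcal G\subset\mathcal M_K$ of candidate models. Given $n$ independent observations, return the candidate $\hat Q$ that maximizes

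$$\prod_{j=1}^n p(x_j)\,h(x_j)^{\ell_j}\,(1-h(x_j))^{1-\ell_j}.$$

The factor $p(x_j)$ is what brings the interaction structure of the classes into the fit.

To state a rate, fix $1\le m<d$ and $\beta>1$. Fix a nondegenerate polynomial $L^*$ whose monomials each involve at most $m$ features, and take $\mathcal N$ from Theorem 2. Let $\mathcal H\subset\mathcal M_K$ consist of the models such that:

- each $\log f_y$ is a sum of functions $u_{y,S}(x_S)$ over the sets $S$ of size $m$, each with Hölder $C^\beta$ norm at most $K$;
- $e=\varphi(\eta)$ for some $\varphi$ with $C^\beta$ norm at most $K$.

**Theorem 3.**

*(a) For any $\mathcal N$ and $C$ from Theorem 2, and any true model $Q\in\mathcal M_K$ with $L\in\mathcal N$,*

$$\mathbb E\big(\|\hat e-e\|+\|\hat\eta-\eta\|+|\hat\pi-\pi|\big)^2\le C^2\Big(\min_{G\in\mathcal G}\mathrm{KL}(P\,\|\,P_G)+\frac{2\log|\mathcal G|}{n}\Big).$$

*(b) For every sufficiently large fixed $K$,*

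$$\inf_{\hat e}\ \sup_{Q\in\mathcal H,\ L\in\mathcal N}\mathbb E\|\hat e-e\|^2\asymp n^{-2\beta/(2\beta+m)} .$$

*This holds both for estimators that observe $(x,\ell)$ and for estimators that observe $(x,y,\ell)$. The estimator attaining the upper bound does not use $L^*$ or $\mathcal N$.*

*Proof.* (a) We use a standard likelihood argument (see Barron and Cover 1991). Let $\Lambda_G$ be the sample log likelihood ratio of $P_G$ to $P$, and let $H_G=H(P,P_G)$. Then

$$\mathbb E\exp(\Lambda_G/2)=(1-H_G^2/2)^n\le\exp(-nH_G^2/2).$$

Summing over $G$ and applying Jensen's inequality gives $\mathbb E[\Lambda_{\hat Q}+nH_{\hat Q}^2]\le2\log|\mathcal G|$. For each fixed $G$, we also have $\mathbb E\Lambda_{\hat Q}\ge\mathbb E\Lambda_G=-n\,\mathrm{KL}(P\|P_G)$. Combine these two bounds with (3).

(b) A $C^\beta$ ball in $m$ variables has uniform metric entropy $O(\delta^{-m/\beta})$ (Kolmogorov and Tikhomirov 1959). So $\mathcal H$ contains a $\delta$-net $\mathcal G$, in the uniform distance on $(\log f_0,\log f_1,\varphi)$, with $\log|\mathcal G|=O(\delta^{-m/\beta})$. The observed densities are bounded below and $\varphi$ is Lipschitz. Hence the nearest candidate has Kullback-Leibler divergence $O(\delta^2)$. Taking $\delta=n^{-\beta/(2\beta+m)}$ in (a) proves the upper bound.

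For the lower bound, partition $[0,1]^m$ into $r^m$ equal cubes. Place a rescaled copy of a fixed smooth bump in each, with height $cr^{-\beta}$ for a small constant $c$. For each sum $b(x_1,\dots,x_m)$ of a subset of the bumps, define

$$f_0=c_b,\qquad f_1=c_b\exp(L^*+b),\qquad e=\eta,$$

where $c_b$ normalizes the density. For large $K$, these models lie in $\mathcal H$. For large $r$, their log-odds lie in $\mathcal N$, since $\beta>1$.

The densities of $(x,y,\ell)$ are uniformly bounded above and below on their common support. Two of these models therefore have divergence $O(\|b-b'\|^2)=O(c^2r^{-2\beta})$, even with $y$ observed. Their propensity scores are separated by at least a constant times $\|b-b'\|$.

The Varshamov-Gilbert bound supplies $2^{r^m/8}$ subsets that pairwise differ in at least $r^m/8$ bumps. Take $r\asymp n^{1/(2\beta+m)}$ and $c$ small enough. Fano's inequality then gives risk at least a constant times $r^{-2\beta}$ (Tsybakov 2009, Chapter 2). □

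This is the familiar rate for fully observed models with interactions of order $m$ (Stone 1994). On these classes, losing every negative label and biasing the positive labels costs only a constant factor.

## Conclusion

A prescribed labeling mechanism is not needed to recover the propensity score under class overlap. For algebraic and for generic log-odds, invariance of order suffices once the interaction of all the features is absent. Generically, recovery is stable and attains the fully supervised rate.

Our results are theoretical and have limitations. The constant in Theorem 2 comes from a compactness argument. It is not explicit, and it may be large when $d$ is large or a feature is nearly irrelevant. Our estimator is not shown to be computationally efficient. Finally, we have not classified the exceptional models, of which Proposition 1(c) is one example.

## Appendix

### Proof of Lemma 1

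Since $L$ is a submersion near $x^0$, the chain rule holds for distributions. It gives

$$\partial_1\cdots\partial_d(F\circ L)=\sum_{j=1}^dB_j\cdot(F^{(j)}\circ L).$$

The $B_j$ are polynomials in the derivatives of $L$, and $B_d=\prod_i\partial_iL$ does not vanish near $x^0$.

In the Nash coordinates $(w,z)=(L,x_{-1})$, equation (2) becomes $\sum_jB_j(w,z)F^{(j)}(w)=0$. Pair this with a test function of $w$. The result is a continuous function of $z$ that vanishes as a distribution, and hence vanishes at $z=x^0_{-1}$.

So $F$ is a distributional solution of a linear ordinary differential equation with Nash coefficients and nonvanishing leading coefficient. Such solutions are classical (Hörmander 1990, Section 3.1), and therefore analytic. □

### Proof of Lemma 2

Let $M$ be the $k$-span of $F$, $G$ and their derivatives, inside the field of meromorphic germs at $w_0$. It is closed under differentiation, and it is finite dimensional by Lemma 1. The main step is the following claim.

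**Claim.** *If $M_0\subsetneq M$ is a $k$-subspace closed under differentiation, then some $t\in M\setminus M_0$ has $t'\in M_0$.*

Let $k_d$ be the field of fractions of the Nash germs at $x^0$. Inside the meromorphic germs at $x^0$, define the following $k_d$-vector spaces:

- $N$ is spanned by $\{t\circ L:t\in M\}$.
- $N_0$ is spanned by $\{t\circ L:t\in M_0\}$.
- $W_i$ is spanned by the analytic germs that do not depend on $x_i$.

Each of these spaces is closed under every partial derivative.

By (2), every monomial in the Taylor series of $F\circ L$ at $x^0$ omits a variable. So $F\circ L\in W_1+\dots+W_d$, and likewise for $G$. Since $t'\circ L=\partial_1(t\circ L)/\partial_1L$, it follows that

$$N\subseteq W_1+\dots+W_d.\tag{6}$$

We will restrict identities to lines, as follows. Each line in direction $j$ that passes close enough to $x^0$ meets $\{L=w_0\}$ transversally near $x^0$. There it has a Nash parametrization $\gamma$ with $L(\gamma(w))=w$. A nonzero analytic function vanishes identically on only a nowhere dense set of these lines. Thus, given finitely many nonzero elements $c\in k_d$, we can choose the line so that each $c\circ\gamma$ is a nonzero element of $k$.

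In particular, if $t\circ L\in N_0$, then restriction to a line gives $t\in M_0$. Hence $N\ne N_0$.

Put $U_0=N_0$ and $U_j=N_0+W_1+\dots+W_j$. By (6), there is a least $j\ge1$ with $N\cap U_j\ne N_0$. For this $j$, we have $N\cap U_{j-1}=N_0$. The quotient $U_j/U_{j-1}$ has a $k_d$-basis consisting of classes of germs independent of $x_j$. In this basis, $\partial_j$ acts by differentiating the coordinates.

Choose $v\in(N\cap U_j)\setminus N_0$ whose class has the fewest nonzero coordinates, and scale it so that one coordinate equals $1$. Then $\partial_jv$ lies in $N\cap U_j$ and has fewer nonzero coordinates. By minimality, $\partial_jv\in N_0$.

Extend a basis of $M_0$ to a basis $(t_a)$ of $M$, and write $v=\sum_ac_a\cdot(t_a\circ L)$ with $c_a\in k_d$. Since $v\notin N_0$, some $c_a$ with $t_a\notin M_0$ is nonzero. Choose a line in direction $j$ as above for the nonzero $c_a$, and for the coefficients expressing $\partial_jv/\partial_jL$ as an element of $N_0$. Then $t=v\circ\gamma$ lies in $M\setminus M_0$, and

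$$t'=(\partial_jv/\partial_jL)\circ\gamma\in M_0 .$$

This proves the Claim.

Apply the Claim repeatedly, starting from $M_0=0$. We obtain a basis $t_1,\dots,t_r$ of $M$ in which each $t_a'$ lies in the $k$-span of $t_1,\dots,t_{a-1}$. Thus $D=k(t_1,\dots,t_r)$ is built from $\mathbb R(w)$ by an algebraic extension, followed by successively adjoining elements whose derivatives lie in the previous field.

Say that a differential field has property $(\ast)$ if it contains no $u\ne0$ with $u'=nu$ for a positive integer $n$. The field $\mathbb R(w)$ has $(\ast)$, because $u'/u$ vanishes at infinity for every nonzero rational $u$. We check that $(\ast)$ passes from a field $A$ to both kinds of extension.

First, suppose that $u\neq0$ is algebraic over $A$ and $u'=nu$. Let $\sum_{i=0}^sa_iu^i=0$ be its minimal equation, with $a_s=1$ and $a_0\ne0$. Differentiation gives $\sum_i(a_i'+ina_i)u^i=0$. By minimality, this is $sn$ times the original equation. Hence $a_0'=sn\,a_0$, which contradicts $(\ast)$ for $A$.

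Second, suppose that $t$ is transcendental over $A$ and $t'\in A$. Write a nonzero $u\in A(t)$ as $aR_1(t)/R_2(t)$, with $a\in A$ and monic polynomials $R_1,R_2$. The derivative of a monic polynomial in $t$ has smaller degree in $t$. So $u'/u-a'/a$ is a rational function of $t$ that vanishes at infinity. If $u'/u=n$, this forces $a'/a=n$, again a contradiction.

Therefore $D$ has $(\ast)$, and $\exp w\notin D$. □

### Proof of Lemma 4

*Weak limits.* Fix a small $\delta>0$. Choose points $x^-,x^+$ and a ball $B$ about the origin such that both balls $x^\pm+B$ lie in the cube, with $L^*<a+\delta/2$ on $x^-+B$ and $L^*>b-\delta/2$ on $x^++B$.

For $z\in B$, consider the segment $\gamma_z(t)=z+(1-t)x^-+tx^+$. For large $n$, the function $L_n\circ\gamma_z$ covers $[a+\delta,b-\delta]$. Its derivative is bounded by a constant $\Lambda$ independent of $n$ and $z$. By the one-dimensional area formula,

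$$\int_{a+\delta}^{b-\delta}g_n(w)^2\,dw\le\Lambda\int_0^1u_n(\gamma_z(t))^2\,dt .$$

Averaging over $z\in B$ bounds the left side by $\Lambda/|B|$. By a diagonal argument, we may assume that $g_n$ converges weakly in $L^2$, on every compact subinterval of $(a,b)$, to some $g$. We may also assume that $u_n$ converges weakly to some $u$.

*A cutoff.* Fix $i$ and put

$$\mu=\min\{|\partial_iL^*|,\ L^*-a,\ b-L^*\},\qquad \chi_\delta=\min\{1,(\mu/\delta-1)_+\}.$$

On each segment in direction $i$, we have $\mu>0$ almost everywhere. This follows from nondegeneracy, because $\partial_iL^*$ vanishes at any interior point of the segment where $L^*$ equals $a$ or $b$.

So the continuous functions $E_i[(1-\chi_\delta)^2]$ decrease to zero as $\delta\downarrow0$. By Dini's theorem, the convergence is uniform. The Cauchy-Schwarz inequality then gives a function $\omega(\delta)\to0$ such that

$$\|E_i[(1-\chi_\delta)v]\|\le\omega(\delta)\|v\|\quad\text{for all }v\in L^2.\tag{7}$$

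*Convergence of the averages.* Fix $\delta$ and a continuous function $\zeta$ on the cube. Partition $[0,1]$ into finitely many intervals on which $\partial_iL^*$ varies by less than $\delta/4$, for every value of $x_{-i}$. Take $n$ large enough that $\|L_n-L^*\|_{C^1}<\delta/4$.

Fix $x_{-i}$. On each interval that meets $\{\chi_\delta>0\}$, we have $|\partial_iL_n|\ge\delta/2$. Substituting $w=L_n$ on these intervals gives

$$E_i[\zeta\chi_\delta u_n](x_{-i})=\int g_n(w)\,\kappa_n(w,x_{-i})\,dw,$$

where $\kappa_n$ sums $\zeta\chi_\delta/|\partial_iL_n|$ over the preimages of $w$ in those intervals.

These kernels are bounded uniformly in $n$ and $x_{-i}$, and they are supported in $[a+\delta/2,b-\delta/2]$. For each $x_{-i}$, they converge to the corresponding kernel of $L^*$ at all but finitely many $w$, and hence in $L^2(dw)$. Since $g_n$ converges weakly,

$$E_i[\zeta\chi_\delta u_n]\to E_i[\zeta\chi_\delta\,g(L^*)]$$

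pointwise and boundedly, and therefore in norm.

Integrating over $x_{-i}$, and varying $\zeta$ and $\delta$, shows that $u=g(L^*)$ almost everywhere. Taking $\zeta=1$ and using (7) then shows that $E_iu_n\to E_iu$ in norm, for every $i$.

*Convergence in norm.* The operator $1-\Delta$ is a signed sum of nonempty products of the $E_i$. Hence $(1-\Delta)u_n$ converges in norm. Since $\Delta u_n\to0$, the sequence $u_n$ converges in norm, and its limit is $u=g(L^*)$. □
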